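\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\up}{{\uparrow}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\cC}{\mathcal{C}}

\title{Coverability in Effective Well-Structured Broadcast Networks:\\
Short Proofs for Reconfiguration and Restricted Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balasubramanian proved that coverability is decidable in reconfigurable broadcast networks whose processes are effective well-structured transition systems. We give a short proof of this theorem. It starts from the set of letters that the network can broadcast, and needs neither a saturation procedure nor an induction over its stages. We also reprove the accompanying results on static topologies, without computing predecessors of sets of graphs of varying size. For graphs of bounded diameter and degree we assume, like the original proof, that a finite basis of the state space is given. For cliques and bounded path graphs we assume that every state can receive every letter. The original proof uses this tacitly, and we show that without it the problem is undecidable for cliques and for every path bound $k\ge2$.
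\end{abstract}

\section{Introduction}

Many decidability results for infinite-state systems come from the theory of \emph{well-structured transition systems} \cite{ACJT,FS}. When the transitions of a system respect a well-quasi ordering and predecessors can be computed, a backward search decides whether a given state can be covered. Parameterized verification deals with a second source of infinity, namely an unbounded number of identical agents.

In the \emph{broadcast networks} of Delzanno, Sangnier and Zavattaro \cite{static}, the agents occupy the nodes of a graph, and a message goes to all neighbors of its sender. Coverability asks whether some agent in some network can reach a given state, or a larger one. For finite-state agents, this is undecidable on arbitrary static graphs. It is decidable on bounded path graphs, on cliques, and on graphs of bounded diameter and degree \cite{static,clique}. If links can be \emph{reconfigured} during a run, a saturation procedure decides it in polynomial time \cite{mobile}; see \cite{BBM} for a refined analysis.

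Balasubramanian \cite{Bala} combined the two settings by allowing each agent to be well-structured. The main theorem \cite[Theorem 12]{Bala} states that coverability is decidable under reconfiguration, given the effectiveness assumptions recalled in Section~2. Its proof deletes all receptions from the process and restores them in stages. It then converts paths of each stage into runs of the network by a double induction, on the stage and on the length of the path. The same paper treats the three static classes above, where the longest step is the construction of a pre-basis for upward-closed sets of labelled graphs. A journal version \cite{BalaJ} also covers pushdown processes. Our comparisons and theorem numbers refer to \cite{Bala}.

In this paper we prove the main theorem without stages. Call a set $A$ of letters \emph{closed} if a single process that receives only letters of $A$ can broadcast only letters of $A$. We show that the network covers a state if and only if, for every closed $A$, a single process covers it while receiving only letters of $A$. For the nontrivial direction we take $A$ to be the set of letters that the network can broadcast. Each of these letters comes with a network run by definition, so there is no need to build such runs inductively.

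For static topologies, we apply the backward search to one graph at a time. Given a basis of the state space, this settles bounded diameter and degree. For cliques and bounded path graphs, one short lemma tells us when larger graphs need not be examined. These two cases require that every state can receive every letter. This hypothesis is not stated in \cite{Bala}, but we prove that it cannot simply be omitted.

The ingredients have precedents. Restricting the receptions of a process comes from \cite{Bala}, and placing two runs side by side is the usual argument for reconfigurable networks \cite{mobile,Bala}. As we recall it, Mascle \cite{Mascle} uses closed sets of letters as invariants in controller synthesis, and we claim no priority for that notion.\footnote{References \cite{BalaJ} and \cite{Mascle} are described from memory.} Searching backwards size by size, with a convergence test, is due to Bingham and Hu \cite{Bingham,BH}, for systems with finitely many states of each size. View abstraction \cite{AHH} detects cutoffs in a related way. Our contribution is the shorter route to the theorems of \cite{Bala}, together with the correction just mentioned.

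\section{Well-structured broadcast networks}

This section sets up the model of \cite{Bala} and states the classical facts that we use.

\subsection{Well-structured transition systems}

A quasi-ordering $\le$ is a \emph{well-quasi ordering} (wqo) if every infinite sequence $x_0,x_1,\dots$ has indices $i<j$ with $x_i\le x_j$. A finite product of wqos is a wqo (Dickson's lemma). The finite multisets over a wqo form a wqo, where $M\le N$ if some injection sends each element of $M$ to an element of $N$ that is at least as large (Higman's lemma \cite{Higman}). We write $\up B$ for $\{x : x\ge b \text{ for some } b\in B\}$. If $B$ is finite, we call it a \emph{basis} of $\up B$.

\begin{definition}
A \emph{labelled well-structured transition system} (WSTS) consists of a set $S$ of states, a set $S_0\subseteq S$ of initial states, transitions $p\xrightarrow{\alpha}p'$ with labels from a finite set, and a wqo $\le$ on $S$ that is \emph{compatible}: whenever $p\xrightarrow{\alpha}p'$ and $p\le q$, there is $q'\ge p'$ with $q\xrightarrow{\alpha}q'$.
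\end{definition}

For $U\subseteq S$, let $\pre_\alpha(U)$ be the set of states with an $\alpha$-transition into $U$. By compatibility, it is upward closed if $U$ is. In particular, the set $\pre_\alpha(S)$ of states that \emph{enable} $\alpha$ is upward closed. Let $\pre^*(U)$ be the set of states from which $U$ can be reached in zero or more steps. A state $s$ is \emph{coverable} if $\pre^*(\up s)$ meets $S_0$.

\begin{theorem}[\cite{ACJT,FS}]\label{thm:back}
Suppose that a WSTS has a decidable ordering, and that a basis of $\pre_\alpha(\up p)$ can be computed from $\alpha$ and $p$. Then a basis of $\pre^*(U)$ can be computed from a basis of $U$.
\end{theorem}

Indeed, the iteration $U\mapsto U\cup\bigcup_\alpha\pre_\alpha(U)$ can be carried out on bases, and an increasing chain of upward-closed sets in a wqo becomes constant.

\begin{definition}
A WSTS is \emph{effective} if it is given by a finite description from which we can
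\begin{enumerate}
\item[(E1)] decide whether $p\le q$, and whether $\up p$ meets $S_0$;
\item[(E2)] compute a basis of $\pre_\alpha(\up p)$, for each label $\alpha$ and state $p$;
\item[(E3)] compute a basis of $\pre_\alpha(S)$, for each label $\alpha$.
\end{enumerate}
\end{definition}

By Theorem~\ref{thm:back}, (E1) and (E2) make coverability decidable. The three conditions spell out the assumptions of \cite{Bala}. There, (E1) and (E2) underlie the coverability tests on subsystems with fewer labels, and (E3) follows from the assumption that the minimal states enabling each transition can be computed.

\subsection{Networks and reconfiguration}

Let $\Sigma$ be a finite nonempty alphabet. A \emph{process} $TS$ is a WSTS with the labels $!!a$ (broadcast) and $??a$ (reception), for $a\in\Sigma$. An \emph{$S$-graph} is a finite simple undirected graph whose nodes are labelled by states. It is \emph{initial} if all its labels lie in $S_0$.

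\begin{definition}
The \emph{broadcast network} $BN(TS)$ is a transition system on $S$-graphs. In one step, some node $v$ takes a transition labelled $!!a$, every neighbor of $v$ takes a transition labelled $??a$, and nothing else changes. The \emph{reconfigurable network} $RBN(TS)$ has additional steps, which change the edges arbitrarily and keep the nodes and their labels.
\end{definition}

A \emph{run} is a finite sequence of steps from an initial $S$-graph. A state $s$ is \emph{coverable} in a network if some run ends with a node whose label is at least $s$. The input of the coverability problem consists of $TS$ and $s$.

\section{Coverability problem for reconfiguration semantics}

This section contains the whole proof of the main theorem.

Let $\Reach$ be the set of states that label some node in some run of $RBN(TS)$. For $A\subseteq\Sigma$, obtain $TS_A$ from $TS$ by deleting the transitions labelled $??a$ with $a\notin A$. Let $\Reach_A$ be the set of states reachable from $S_0$ in $TS_A$, viewed as an ordinary transition system. For $Y\subseteq S$, put
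\[
\out(Y)=\{a\in\Sigma : \text{some state of } Y \text{ enables } {!!a}\}.
\]
We call $A$ \emph{closed} if $\out(\Reach_A)\subseteq A$.

\begin{lemma}\label{lem:upper}
If $A$ is closed, then $\Reach\subseteq\Reach_A$.
\end{lemma}

\begin{proof}
Initial labels lie in $\Reach_A$, and reconfigurations change no label. Suppose that all labels lie in $\Reach_A$ and a node broadcasts $a$. Then $a\in\out(\Reach_A)\subseteq A$. So the sender and the receivers all take transitions of $TS_A$, and their labels stay in $\Reach_A$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $X=\out(\Reach)$. Then $\Reach_X\subseteq\Reach$, and $X$ is closed.
\end{lemma}

\begin{proof}
We have $S_0\subseteq\Reach$. Let $p\xrightarrow{\alpha}p'$ be a transition of $TS_X$ with $p\in\Reach$, and take a run that ends with a node $u$ labelled $p$. If $\alpha={!!a}$, delete all edges and let $u$ broadcast. If $\alpha={??a}$, then $a\in X$, so some run ends with a node $v$ whose label enables $!!a$. Perform the two runs one after the other on disjoint sets of nodes, with no edges between the sets. Then make $uv$ the only edge and let $v$ broadcast $a$. In both cases $u$ can move to $p'$, so $p'\in\Reach$.

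Hence $\Reach_X\subseteq\Reach$. Applying $\out$ to both sides shows that $X$ is closed.
\end{proof}

\begin{theorem}[{\cite[Theorem 12]{Bala}}]\label{thm:main}
Coverability in $RBN(TS)$ is decidable for effective processes $TS$.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:main}
s \text{ is coverable in } RBN(TS)
\iff
s \text{ is coverable in } TS_A \text{ for every closed } A\subseteq\Sigma .
\end{equation}
Lemma~\ref{lem:upper} gives the implication from left to right, and Lemma~\ref{lem:lower} gives the converse by taking $A=X$.

There are finitely many sets $A$. Compatibility and (E2) hold label by label, so each $TS_A$ is a WSTS with decidable coverability. Closedness is decidable too, since $a\in\out(\Reach_A)$ exactly when some element of the basis of $\pre_{!!a}(S)$ is coverable in $TS_A$. So the right side of \eqref{eq:main} is decidable.
\end{proof}

The theorem is now proved. The two lemmas also justify the faster procedure of \cite{Bala}, which examines at most $|\Sigma|+1$ sets. Start with $A=\emptyset$, and add the letters of $\out(\Reach_A)$ to $A$ until it is closed. Since $X$ is closed, $A$ stays inside $X$. At the end, $\Reach\subseteq\Reach_A\subseteq\Reach_X\subseteq\Reach$, so it is enough to test $s$ in this one system $TS_A$.

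\section{Coverability problem for restricted topologies}

We turn to the static results of \cite{Bala}; this section is independent of the previous one. \emph{Coverability over} a class $\cC$ of graphs means coverability in $BN(TS)$ by a run whose underlying graph belongs to $\cC$.

Fix the target state $s$. An $S$-graph, initial or not, is \emph{bad} if zero or more steps of $BN(TS)$ lead from it to an $S$-graph with a label in $\up s$. For a graph $G=(V,E)$, let $\Bad(G)\subseteq S^V$ be the set of its bad labellings. We order $S^V$ pointwise.

\begin{lemma}\label{lem:fixed}
Let $TS$ be effective, and let a basis of $S$ be given. For every graph $G$, the set $\Bad(G)$ is upward closed and we can compute a basis of it. In particular, coverability over $\{G\}$ is decidable.
\end{lemma}

\begin{proof}
By Dickson's lemma, $S^V$ is a wqo. A broadcast of $a$ by $v$ acts on each coordinate separately. It is therefore compatible with the ordering, and the predecessors of $\up L$ under it form the set
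\[
\pre_{!!a}(\up L(v))\;\times\prod_{u:\,uv\in E}\pre_{??a}(\up L(u))\;\times\prod_{\text{other }w}\up L(w).
\]
A product of bases is a basis of the product. So Theorem~\ref{thm:back} applies, with the target set $\bigcup_{v\in V}\bigl(\up s\times S^{V\setminus\{v\}}\bigr)$. Finally, some initial labelling is bad if and only if, for some $L$ in the basis of $\Bad(G)$, each set $\up L(v)$ meets $S_0$.
\end{proof}

\subsection{Reduction to finitely many graphs}

For an $S$-graph $\theta$, write $\theta[W]$ for the $S$-graph induced on a set $W$ of nodes, and $\theta-v$ for the result of deleting the node $v$. Write $\theta\sqsubseteq\eta$ if some injection $h$ from the nodes of $\theta$ to those of $\eta$ preserves edges and non-edges, and the label of each node $u$ is at most that of $h(u)$. This is the \emph{induced subgraph ordering}.

As in \cite{BBM}, a process is \emph{complete for receptions} if every state enables $??a$ for every $a\in\Sigma$. In that case $S=\pre_{??a}(S)$, so (E3) supplies the basis of $S$ required in Lemma~\ref{lem:fixed}.

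\begin{lemma}\label{lem:mono}
Let $TS$ be complete for receptions. If $\theta$ is bad and $\theta\sqsubseteq\eta$, then $\eta$ is bad.
\end{lemma}

\begin{proof}
Let $h$ be the injection, and let $\theta\to\theta'$ be a step with sender $v$. The neighbors of $h(v)$ in the image of $h$ are exactly the images of the neighbors of $v$. By compatibility, these nodes and $h(v)$ can match the step. The remaining neighbors of $h(v)$ can receive the letter by completeness. This gives a step $\eta\to\eta'$ with $\theta'\sqsubseteq\eta'$. Repeat this along a path that witnesses that $\theta$ is bad.
\end{proof}

The next lemma replaces the pre-basis construction of \cite[Lemma 17]{Bala}. It rests on the fact that going back one step adds at most one relevant node, the sender.

\begin{lemma}\label{lem:cutoff}
Let $TS$ be effective and complete for receptions. Let $\cC$ be a decidable class of graphs, closed under isomorphism and induced subgraphs, whose $S$-graphs are well-quasi ordered by $\sqsubseteq$. Then coverability over $\cC$ is decidable.
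\end{lemma}

\begin{proof}
All graphs in this proof belong to $\cC$. Call $n\ge2$ a \emph{stopping size} if every bad $\theta$ with exactly $n$ nodes has a node $v$ such that $\theta-v$ is bad.

\emph{A stopping size exists.} Otherwise choose a counterexample $\theta_n$ for every $n\ge2$. Then $\theta_i\sqsubseteq\theta_j$ for some $i<j$. The injection misses a node $v$ of $\theta_j$, so $\theta_j-v$ is bad by Lemma~\ref{lem:mono}. This contradicts the choice of $\theta_j$.

\emph{We can find one.} The sets $\Bad(G-v)$ are upward closed. So to test $n$, it suffices to check the condition on the basis elements of $\Bad(G)$, for the finitely many graphs $G$ with $n$ nodes. Lemma~\ref{lem:fixed} lets us do this for $n=2,3,\dots$ in turn.

\emph{If $n$ is a stopping size, then every bad $\theta$ has a bad induced subgraph with fewer than $n$ nodes.} We use induction on the number of steps needed to cover $s$ from $\theta$. If it is zero, one node suffices. Otherwise let $\theta\to\theta'$ be the first step of a shortest covering path, with sender $v$. By induction, $\theta'[W]$ is bad for some $W$ with $|W|<n$. Put $W'=W\cup\{v\}$. Then $\theta[W']\to\theta'[W']$ is a step, and $\theta'[W']$ is bad by Lemma~\ref{lem:mono}. So $\theta[W']$ is bad and has at most $n$ nodes. If it has exactly $n$, one of them can be deleted.

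Induced subgraphs of initial $S$-graphs are initial. Hence $s$ is coverable over $\cC$ if and only if it is coverable over a member of $\cC$ with fewer than $n$ nodes, and Lemma~\ref{lem:fixed} decides this.
\end{proof}

\subsection{Bounded path topologies}

A graph is \emph{$k$-path bounded} if none of its simple paths has more than $k$ edges. The following lemma is due to Ding \cite{Ding}. We include the standard proof by root deletion, so that we rely on no result from graph theory.

\begin{lemma}\label{lem:ding}
For every $k$ and every wqo $S$, the $k$-path bounded $S$-graphs are well-quasi ordered by $\sqsubseteq$.
\end{lemma}

\begin{proof}
Call a graph \emph{$m$-shallow} if each component has a node, its root, such that every simple path starting there has at most $m$ nodes. A $k$-path bounded graph is $(k+1)$-shallow. We prove the claim for $m$-shallow graphs by induction on $m$, for all wqos $S$ at once. Only the empty graph is $0$-shallow.

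Let $m\ge1$, and let $\theta$ be connected and $m$-shallow with root $r$. Each component of $\theta-r$ contains a neighbor of $r$. With these neighbors as roots, $\theta-r$ is $(m-1)$-shallow. Add to each label of $\theta-r$ a bit that records adjacency to $r$, and order the bits by equality. Encode $\theta$ by this $(S\times\{0,1\})$-graph together with the label of $r$. The codes form a wqo, by induction and Dickson's lemma. An inequality between two codes gives $\sqsubseteq$ between the graphs, by sending root to root. This settles connected graphs. For the general case, apply Higman's lemma to the multisets of components.
\end{proof}

The class of $k$-path bounded graphs is decidable and closed under induced subgraphs. So Lemmas~\ref{lem:cutoff} and~\ref{lem:ding} give the following.

\begin{theorem}[{cf.\ \cite[Theorem 18]{Bala}}]\label{thm:path}
Coverability over $k$-path bounded graphs is decidable for effective processes that are complete for receptions.
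\end{theorem}

\subsection{Clique topologies}

Induced subgraphs of cliques are cliques. On cliques, $\sqsubseteq$ is the ordering of the multisets of labels, which is a wqo by Higman's lemma. So Lemma~\ref{lem:cutoff} applies again.

\begin{theorem}[{cf.\ \cite[Theorem 20]{Bala}}]\label{thm:clique}
Coverability over cliques is decidable for effective processes that are complete for receptions.
\end{theorem}

\subsection{Graphs with bounded diameter and degree}

A graph of diameter at most $k$ and degree at most $d$ has at most $1+d+\dots+d^k$ nodes. We can list these graphs and apply Lemma~\ref{lem:fixed} to each. Completeness for receptions is not needed here. A basis of $S$ is also used in the proof in \cite{Bala}.

\begin{theorem}[{\cite[Theorem 22]{Bala}}]
Coverability over graphs of diameter at most $k$ and degree at most $d$ is decidable for effective processes given with a basis of $S$.
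\end{theorem}

\subsection{Processes that can block a broadcast}

Theorems~\ref{thm:path} and~\ref{thm:clique} have a hypothesis that their counterparts in \cite{Bala} do not state. Under the definition of a step, here and in \cite[Definition 7]{Bala}, a neighbor that cannot receive $a$ prevents the broadcast of $a$. The compatibility proof in \cite[Lemma 16]{Bala} passes over the neighbors outside the image of the injection, and so tacitly assumes that they can receive. Without such an assumption, blocking provides a zero test for the usual encoding of counters by numbers of agents.

\begin{theorem}
For finite-state processes that need not be complete for receptions, coverability is undecidable over cliques, and over $k$-path bounded graphs for every $k\ge2$.
\end{theorem}

\begin{proof}
Let $M$ be a two-counter machine with control states $Q$ and transitions labelled $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$, for $i\in\{1,2\}$. It is undecidable whether $M$ reaches a given state $q_f$ from $(q_0,0,0)$ \cite{Minsky}. Take the process with the states of $Q$ and four new states $\iota,c_0,c_1,c_2$, ordered by equality. Its only initial state is $\iota$, and its transitions are:
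\begin{itemize}
\item $\iota\xrightarrow{!!\mathit{go}}q_0$ and $\iota\xrightarrow{??\mathit{go}}c_0$;
\item $c_0\xrightarrow{!!\mathit{inc}_i}c_i$ and $c_i\xrightarrow{!!\mathit{dec}_i}c_0$, for $i\in\{1,2\}$;
\item the transitions of $M$, relabelled $??\mathit{inc}_i$, $??\mathit{dec}_i$ and $!!\mathit{zero}_i$ respectively;
\item loops at each $c_j$ labelled $??\mathit{inc}_i$ and $??\mathit{dec}_i$ for both $i$, and $??\mathit{zero}_i$ for $i\ne j$.
\end{itemize}

Suppose that a node $v$ reaches $q_f$, on any graph. It entered $Q$ by broadcasting $\mathit{go}$, which put all its neighbors in $c_0$. From then on they stay in $\{c_0,c_1,c_2\}$; let $x_i$ be the number of them in $c_i$. A neighbor changes state exactly when it broadcasts $\mathit{inc}_i$ or $\mathit{dec}_i$, and then $v$ must take a matching transition of $M$. The only other moves of $v$ are broadcasts of $\mathit{zero}_i$, which require $x_i=0$. So the label of $v$, together with $(x_1,x_2)$, follows a computation of $M$ that reaches $q_f$.

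Conversely, suppose that $M$ reaches $q_f$ with the sum of its counters never exceeding $N$. Take a clique with $N+1$ nodes or a star with $N$ leaves, and let a node adjacent to all others broadcast $\mathit{go}$. The computation can then be reproduced step by step, since a neighbor in $c_0$ is available for each increment. Stars are $2$-path bounded, so both claims follow.
\end{proof}

\section{Conclusion}

For effective processes, we have derived the decidability of coverability under reconfiguration from the equivalence \eqref{eq:main}. The two lemmas behind it hold for arbitrary labelled transition systems, and the ordering serves only to answer questions about a single process. The three static results follow from the backward search on finitely many fixed graphs, given a basis of the state space. For cliques and bounded path graphs, we need the process to be complete for receptions, and we have shown that this condition cannot simply be dropped.

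\end{document}
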